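# Threshold Group Testing with Unknown Concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chemical version of threshold group testing, which Damaschke proposed and left open. Each of $n$ samples has an unknown nonnegative concentration. A mixture answers Yes if its concentration is at least $u$, No if it is at most $l$, and arbitrarily inside the gap of width $g=u-l$. The task is to find all samples that reach a level $\theta\le u$, with a fixed relative tolerance. We suppose that $\theta$ exceeds a constant multiple of $g$ and that one strong sample is available, and we count the calibration of this sample separately.

Let $p$ samples reach $\theta$, and let $K$ be the sum of all concentrations, each capped at $\theta$ and measured in units of $\theta$. For every concentration vector in random order, an error-free strategy needs $\Omega(1+ng/\theta+K+p\log(n/p))$ expected tests. One randomized strategy attains this bound on all vectors, when the samples inside the tolerance band are also counted in $p$. For deterministic strategies, $K$ becomes $K\log n$ in the worst case over sparse vectors and their flatter versions, even if no sample is close to $\theta$. If errors are allowed, the sum of squares replaces $K$ in the worst case, up to logarithmic factors. We also determine the exact limit of detection, and the deterministic cost of finding the strong sample.

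## 1 Introduction

In group testing, a seeker has to find $p$ positive elements among $n$ elements. A test on a pool tells whether the pool contains a positive, and about $p\log(n/p)$ tests are necessary and sufficient. The book [12] covers the classical theory.

Threshold group testing was introduced by Damaschke [10]. There a pool answers Yes if it has at least $u$ positives, No if it has at most $l$, and an adversary decides the other cases. Nonadaptive strategies were developed in [3,5,6], and precise asymptotics for versions without a gap were obtained recently in [7,14,17]. In these models all positives are equally strong, and all other elements are perfectly clean.

Chemical samples have neither property, and they dilute each other. For this reason the introduction of [10] proposes a second model, with arbitrary concentrations, arbitrary mixing ratios and two thresholds. It asks which weak samples can be found efficiently by "piggybacking" on strong ones, and how well concentrations can be estimated. These questions are the subject of the present paper.

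The model is as follows. Sample $i$ has an unknown concentration $x_i\ge0$. A *pool* is a vector $w\ge0$ with $\sum_i w_i\le1$, and the rest of its volume is pure solvent. Its concentration is $\sum_i w_ix_i$. Real thresholds $0<l<u$ are known, and $g:=u-l$ is the *gap*. The answer is Yes if the concentration is at least $u$, No if it is at most $l$, and otherwise chosen by an adversary. Samples may be used any number of times.

Fix a tolerance $0<\varepsilon\le1/2$. To *screen at level* $\theta$ means to report every sample with $x_i\ge\theta$ and no sample with $x_i\le(1-\varepsilon)\theta$. We call the former samples *positive* and the latter *light*. The level may lie far below $l$, so that a positive is invisible even when tested alone. We therefore give the seeker a *carrier*, an extra sample of unknown concentration $M\ge2u$. Section 7 treats the case that a carrier must first be found among the samples.

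The closest earlier work assumes a sharp threshold. Damaschke [9] and De Bonis, Gargano and Vaccaro [11] study the search for contaminated samples and the approximation of concentrations, with attention to the mixing operations. Gerbner et al. [13] give nearly exact bounds for equally strong positives under dilution. We are not aware of earlier bounds for arbitrary concentration vectors in the presence of a gap. Our problem also resembles the search for heavy hitters in data streams [4,8], and we borrow algorithmic ideas from there. The main new ingredient is the lower bound technique of Section 5.

**Overview of the paper:** In Section 2 we determine the exact limit of detection with a carrier. For very strong carriers it lies between $g$ and $2g$. In Section 3 we show that a carrier permits pools of order $\theta/g$ samples, and that $x_i$ can be estimated up to an error of order $g(1+x_i/u)$ and no better.

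The screening results assume $24g/\varepsilon\le\theta\le u$. The first inequality is necessary up to the factor 24. The upper bounds leave out one calibration of the carrier, whose cost does not depend on $n$. Put

$$\tilde x_i=\min(1,x_i/\theta),\qquad K=\sum_i\tilde x_i,\qquad Q=\sum_i\tilde x_i^{\,2},\qquad D=1+ng/\theta .$$

Let $p$ be the number of positives, and $p'\ge p$ the number of samples that are not light.

Section 4 gives an error-free randomized strategy with $O(D+K+p'\log(en/p'))$ expected tests. The same expression with $p$ instead of $p'$ is a lower bound for *every* vector $x$ in random order, even for strategies designed with that vector in mind. Apart from the tolerance band, this is instance optimality in the sense of [1].

The next two sections consider the worst case over $x$ and all *milder* vectors, as defined below. In Section 5 we prove that deterministic strategies need $\Theta(D+K\log n)$ tests, if $K\ge2$ and $x$ has at most $n^{1/2-c}$ nonzero entries. Thus a collection of harmless traces with total $\theta$ costs as much as a true positive, and randomization can save a factor $\log n$. Classical group testing has no such separation. In Section 6 we show that $D+Q$ is the complexity when errors are allowed, up to logarithmic factors.

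All strategies are sequential, and none of them needs a bound on $p$, $K$ or $Q$.

**Notational remarks:** We write $x(S)=\sum_{i\in S}x_i$ for the *load* of a set $S$, and $\mathbf 1_S$ for its indicator vector. Logarithms are binary, and $0\log(en/0)=0$. We suppose $n\ge2$. Hidden constants may depend on $\varepsilon$, but not on the thresholds.

A strategy is *error-free* if its output is always correct for every nonnegative vector that is consistent with the answers. A vector $y$ is *milder* than $x$ if, for every $j$, the $j$ largest entries of $\tilde y$ sum to at most the $j$ largest entries of $\tilde x$. Every reordering of $x$ is milder than $x$. Passing to a milder vector does not increase $K$ or $Q$, the latter by the standard inequality for weak majorization.

## 2 Which Samples Can Be Recognized

Call two concentration vectors *confusable* if no pool has concentration at least $u$ for one of them and at most $l$ for the other. The adversary can then answer consistently with both. For example, a change of one concentration by less than $g$ yields a confusable vector. Hence no strategy can screen all vectors if $\varepsilon\theta<g$.

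The seeker cannot learn $M$ exactly, but can dilute the carrier to the neighborhood of the gap.

**Lemma 1.** *Let $0<\eta\le1$. Given a sample of unknown concentration $M\ge u$, one can find $\alpha$ with $l/(1+\eta)<\alpha M<u$ by $O(\log(2/\eta)+\log\log(4M/l))$ tests.*

*Proof.* The share 1 says Yes. Test the shares $2^{-2^j}$ for $j=0,1,\dots$ until one says No. This happens at the latest when $2^j\ge\log(M/l)$. We now have shares $\alpha<\alpha'$ with answers No and Yes. Test their geometric mean, and let it replace the share with the same answer. Repeat until $\alpha'/\alpha\le1+\eta$. The answers imply $\alpha M<u$ and $\alpha'M>l$. □

**Theorem 1.** *Suppose that the carrier has concentration $M>u$ and that no sample is stronger. Let*

$$\theta^*=\frac{M(u^2-l^2)}{Mu-l^2}.$$

*If $x_i>\theta^*$, the seeker can prove $x_i>0$ by finitely many tests. If $x_i<\theta^*$, the adversary can answer all pools in such a way that $x_i=0$ remains possible.*

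*Proof.* The function $f(a)=a+(1-a/M)x_i$ is nondecreasing. Moreover, $f(l^2/u)-u$ has the same sign as $x_i-\theta^*$.

Let $x_i>\theta^*$. Apply Lemma 1, and test the pool that has a share $\beta=\alpha l/u$ of the carrier and is filled up with sample $i$. The seeker knows that $\beta M<l$, so a Yes proves $x_i>0$. The concentration is $f(\beta M)\ge f\big(l^2/((1+\eta)u)\big)$, which is at least $u$ for small $\eta$. It suffices to try $\eta=1,1/2,1/4,\dots$

Let $x_i<\theta^*$. Choose $\lambda<u/l$ so close to $u/l$ that $f(l/\lambda)<u$. Obtain $y$ from $x$ by setting $y_i=0$ and multiplying all other concentrations, including $M$, by $\lambda$.

Consider a pool, and let $a$ be the true contribution of all its ingredients except sample $i$. Its concentration under $y$ is $\lambda a$. If $\lambda a\ge u$, then $a>l$. If $\lambda a\le l$, we use that the other ingredients occupy a volume of at least $a/M$. The true concentration is then at most $f(a)\le f(l/\lambda)<u$. Thus $x$ and $y$ are confusable. □

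As $M$ grows from $u$ to infinity, $\theta^*$ falls from $u$ to $g(1+l/u)$. With a strong carrier, the sensitivity of a test depends on the width of its gap and hardly at all on the position of the gap.

## 3 Piggybacking

From now on we suppose $24g/\varepsilon\le\theta\le u$ and $M\ge2u$. In particular, $g\le u/48$. We calibrate the carrier once, by Lemma 1 with $\eta=g/u$. This takes $O(\log(u/g)+\log\log(4M/l))$ tests, which are not included in the later upper bounds. It yields

$$1-2g/u\;\le\;\alpha M/u\;<\;1 .$$

The next lemma is a continuous form of the threshold shifting described in [10].

**Lemma 2.** *Let $s$ be an integer with $1\le s\le\delta/(6g)$, let $|S|\le s$, and let $0\le t\le2sl$. The seeker can prepare a pool that says No if $x(S)\le t$, and Yes if $x(S)\ge t+\delta$.*

*Proof.* Take a share $1/(2s)$ of each member of $S$, and a share $\alpha\,(l-t/(2s))/u$ of the carrier. The latter is at most $\alpha<1/2$, so this is a pool. The contribution of the carrier lies between $l-t/(2s)-2g$ and $l-t/(2s)$. If $x(S)\le t$, the concentration is at most $l$. If $x(S)\ge t+\delta$, it is at least $l-2g+\delta/(2s)\ge u$. □

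We can also *measure* a load. Choose a multiple $t_{\max}\le2sl$ of $\delta$, and apply Lemma 2 with $t=t_{\max}$. A Yes proves $x(S)>t_{\max}$, and we speak of an *overflow*. Otherwise bisection finds a multiple $t$ of $\delta$ that says No, such that $t=0$ or $t-\delta$ says Yes. Then $|x(S)-t|<\delta$. This settles the estimation question from [10] up to a constant factor.

**Proposition 1.** *With a carrier, $x_i$ can be estimated with error $O(g(1+x_i/u))$ by $O(\log(u/g)+\log\log(4+x_i/u))$ tests. No number of tests guarantees an error of smaller order.*

*Proof.* Measure $\{i\}$ with $s=1$, $\delta=6g$ and the largest admissible $t_{\max}$. An overflow implies $x_i>2l-6g\ge u$. In that case Lemma 1, applied to sample $i$ with $\eta=g/u$, determines $x_i$ up to a factor $1+O(g/u)$.

Conversely, raise $x_i$ by less than $g\max(1,x_i/l)$. A pool of concentration at most $l$ has $w_i\le1$ and $w_ix_i\le l$, so its concentration stays below $u$. The two vectors are confusable. □

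For screening we fix

$$\delta=\varepsilon\theta/4,\qquad s=\min\big(n,\lfloor\delta/(6g)\rfloor\big).$$

Then $s\ge1$ and $\lceil n/s\rceil=O(D)$. To *probe* a set of at most $s$ samples means to apply Lemma 2 with $t=\theta-\delta$. A set containing a positive says Yes. A set that says Yes has load greater than $\theta-\delta$, so a single light sample says No.

## 4 The Price of Certainty

Probes are not classical group tests, because many light samples together can cause a Yes. Nevertheless, ordinary binary splitting works well if the samples are shuffled first.

**Split:** Arrange the samples in a row. For each $j\ge0$ with $2^j\le s$, cut the row into *blocks* of $2^j$ consecutive samples, where the last block may be shorter. These blocks form level $j$. Probe all blocks on the highest level. Whenever a block on a level $j>0$ says Yes, probe its at most two sub-blocks on level $j-1$. Report the samples that say Yes on level 0.

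**Theorem 2.** *Split is error-free. For every order of the samples it uses $O(D+K\log(en/K))$ tests. For a uniformly random order, the expected number of tests is*

$$O\big(D+K+p'\log(en/p')\big)$$

*against every adversary.*

*Proof.* Every block containing a positive says Yes, and light singletons say No. This gives correctness. The number of tests is at most $O(D)$ plus twice the number of blocks that say Yes. Level $j$ has at most $2n/2^j$ blocks.

A block $S$ that says Yes has $\tilde x(S)>1/2$. Hence level $j$ has at most $\min(2K,2n/2^j)$ such blocks. Summing over $j$ gives the first bound.

In the same way, only $O(p'\log(en/p'))$ blocks contain a sample that is not light. Now let $S$ be a block of light samples that says Yes. Then $x(S)>\theta/2$, and $x(S)-x_i>\varepsilon\theta/2$ for every $i\in S$. Therefore

$$\sum_{i,k\in S,\;i\ne k}x_ix_k=\sum_{i\in S}x_i\,(x(S)-x_i)>\varepsilon\theta^2/4 .$$

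Two given samples share a block on level $j$ with probability at most $2^j/n$, and the light samples have total load at most $K\theta$. So the expected number of these blocks on level $j$ is at most $4K^22^j/(\varepsilon n)$. The levels with $K2^j\le n$ contribute at most $8K/\varepsilon$ in total. The remaining levels have at most $4K$ blocks altogether. □

For lower bounds we use the *midpoint adversary*, who says Yes exactly if the concentration is at least $(l+u)/2$. The lower bounds of Sections 4–6 hold even if the seeker knows $M$.

**Lemma 3.** *If an error-free strategy reports a set $R$ after $T$ tests on $x$, then $|R|\le T$ and $K\le2T+1\le3T$.*

*Proof.* Recall that a system of $r$ linear equations with a nonnegative solution has a nonnegative solution with at most $r$ nonzero entries.

Require that $y\ge0$ gives each of the $T$ pools the same concentration as $x$ does. Every such $y$ is consistent with the answers, so $R$ is a correct output for it. Some such $y$ has at most $T$ nonzero entries. Hence $|R|\le T$.

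Let $N$ be the complement of $R$. Now fix $y=x$ on $R$, and add the equation $y(N)=x(N)$. Some solution has at most $T+1$ nonzero entries in $N$. They are all smaller than $\theta$, since they are not reported. Thus $x(N)\le(T+1)\theta$, and $K\le|R|+x(N)/\theta\le2T+1$. Finally $T\ge1$, as no output is correct for all vectors. □

**Theorem 3.** *Let $x$ be any vector, presented in uniformly random order. Against the midpoint adversary, every error-free randomized strategy makes*

$$\Omega\big(D+K+p\log(en/p)\big)$$

*tests in expectation. The hidden constant is absolute.*

*Proof.* Lemma 3 gives the terms 1 and $K$.

Say that a pool *touches* sample $i$ if $w_i\ge g/(2\theta)$. A pool touches at most $2\theta/g$ samples. Suppose that a sample with $x_i<\theta$ is never touched. Replacing $x_i$ by $0$ or by $\theta$ changes every tested concentration by less than $g/2$. Both resulting vectors are consistent with the answers of the midpoint adversary, but no output is correct for both. Hence every run has $T\ge(n-p)g/(2\theta)$ tests. Since $p\le K\le3T$ and $g\le\theta$, we get $ng/\theta\le5T$.

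For the last term, fix the random choices of the strategy. Its decision tree has at most $2^T$ leaves of depth at most $T$. By Lemma 3, each of them reports at most $T$ samples, so it is correct for at most $2^T$ sets of positives. The set of positives is a uniformly random $p$-set. The strategy therefore stops within $T$ tests with probability at most $4^T/\binom np$. It follows that the expected number of tests is at least $(\log\binom np-1)/4$. Together with $\binom np\ge(n/p)^p$ and $p\le K$, this completes the proof. □

The bounds of Theorems 2 and 3 agree whenever $p'=O(p)$. For every $x$ without exception, the cost of Split at level $\theta$ is within a constant factor of the optimum for the slightly lower level $(1-\varepsilon)\theta$. Indeed, the proof of Theorem 3 applies to that level as well, and at least $p'$ samples reach it.

## 5 Traces Are Not Trifles

Without shuffling, Split may pay $\log n$ tests for every unit of $K$. Counting does not show that this is necessary. If all samples are light, the output is empty, and by Theorem 2 it has a certificate of $O(D+K)$ tests. We prove that a deterministic seeker cannot find such a short certificate.

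The idea is to make $k$ units of load look like $k$ positives. When the seeker has almost located one of them, the adversary spreads it over the remaining candidates. This is consistent with the earlier answers, since an average of consistent vectors is consistent. The difficulty is that a test may involve all $k$ units with arbitrary weights. The adversary has to lose only about one bit per test, while remaining able to spread out every unit.

The argument is inspired by the thickness invariant of Raz and McKenzie [15] and by the replacement of a sunflower with its core in Razborov's method [16]. No result from these papers is needed.

**Theorem 4.** *Let $k\ge1$ and $2k\le m\le n$ be integers, and let $0<\eta<1$. For every deterministic error-free strategy there is a vector of total load $k\theta$, with all concentrations at most $k\theta/m$, on which the midpoint adversary forces at least*

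$$\frac{k\,\log\big(\eta n/(2km)\big)}{\log\big(2/(1-\eta)\big)}$$

*tests.*

Choose the unit of concentration so that $\theta=1$. Let $C$ be a convex set of nonnegative vectors, and let $B$ be a set of at most $k$ samples. A *witness* for $B$ in $C$ is a vector $\mathbf 1_B+z\in C$ such that

$$\sum_i z_i=k-|B|\qquad\text{and}\qquad 0\le z_i\le\frac{k-|B|}{m}\ \text{ for all } i .$$

A witness for the empty set is a vector as required in the theorem.

**Lemma 4.** *Let $|A|<k$. If $A\cup\{i\}$ has a witness in $C$ for $m$ distinct samples $i\notin A$, then $A$ has a witness in $C$.*

*Proof.* The average of the $m$ witnesses lies in $C$. Write it as $\mathbf 1_A+z$. Then $z\ge0$ has sum $k-|A|$, and each entry is at most $(k-|A|-1)/m+1/m$. □

Let $\Delta(C)$ be the family of all sets $B$ with $|B|\le k$ such that *every subset* of $B$ has a witness in $C$. This family is closed under taking subsets. With $\lambda=2m/\eta$ we define the potential

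$$\Phi(C)=\sum_{B\in\Delta(C)}\lambda^{-|B|}.$$

**Lemma 5.** *If $C=C_0\cup C_1$ with convex sets $C_0$ and $C_1$, then $\Phi(C_0)+\Phi(C_1)\ge(1-\eta)\Phi(C)$.*

*Proof.* Call $B\in\Delta(C)$ *lost* if it belongs to neither $\Delta(C_0)$ nor $\Delta(C_1)$. It suffices to bound the total weight of the lost sets by $\eta\Phi(C)$.

Consider a set $A\in\Delta(C)$ with $|A|<k$ that has no witness in one of the parts, say $C_\sigma$. It has a witness in the other part, so $\sigma$ is determined by $A$. Let $L(A)$ consist of the samples $i\notin A$ for which $A\cup\{i\}$ has a witness in $C_\sigma$. By Lemma 4 we have $|L(A)|<m$.

Now let $B$ be lost. It has a witness in some part $C_\sigma$, but one of its subsets has no witness there. Choose such a subset $A$ that is maximal under inclusion, and charge $B$ to $A$. We have $A\in\Delta(C)$ and $A\ne B$. By maximality, $A\cup\{i\}$ has a witness in $C_\sigma$ for every $i\in B\setminus A$. Thus $B\setminus A$ is a nonempty subset of $L(A)$.

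The total weight charged to $A$ is therefore at most

$$\lambda^{-|A|}\big((1+1/\lambda)^m-1\big)\le\lambda^{-|A|}\big(e^{\eta/2}-1\big)\le\eta\,\lambda^{-|A|}.$$

Summing over $A\in\Delta(C)$ proves the lemma. □

*Proof of Theorem 4.* For a node of the decision tree, let $C$ be the set of nonnegative vectors that lead to this node against the midpoint adversary. This set is convex, and the next test splits it into two convex parts. At the root, every set of at most $k$ samples has a witness, so

$$\Phi\ge\binom nk\lambda^{-k}\ge\Big(\frac{\eta n}{2km}\Big)^k .$$

We always move to the child with the larger potential. By Lemma 5, after $T$ tests we have

$$\Phi(C)\ge\Big(\frac{1-\eta}{2}\Big)^T\Big(\frac{\eta n}{2km}\Big)^k .$$

If $T$ is smaller than the claimed bound, then $\Phi(C)>1$. Hence $\Delta(C)$ contains a nonempty set, and with it a singleton $\{i\}$ and the empty set.

In a witness for $\{i\}$, sample $i$ is positive. In a witness $y$ for the empty set, all samples are light, since $k/m\le1/2$. Both vectors lead to the current node, so the strategy cannot stop there. Thus it makes more than $T$ tests on $y$. □

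**Corollary 1.** *Fix $c>0$. Let $x$ have at most $n^{1/2-c}$ nonzero entries, and let $K\ge2$. In the worst case over the vectors milder than $x$, the optimal deterministic error-free strategy makes $\Theta(D+K\log n)$ tests. The constants may depend on $c$.*

*Proof.* Theorem 2 gives the upper bound, and Theorem 3 gives $\Omega(D+K)$. Let $m$ be the number of nonzero entries and $k=\lfloor K/2\rfloor$. Then $2k\le m$ and $k\ge K/4$. Theorem 4 with $\eta=1/2$ provides a vector $y$ that needs at least $k(c\log n-1)$ tests. The $j$ largest entries of $\tilde y$ sum to at most $\min(j,m)\,k/m$. Those of $\tilde x$ sum to at least $\min(j,m)\,K/m$. So $y$ is milder than $x$. □

If $km=n^{o(1)}$, the choice $\eta=1/\log n$ in Theorem 4 yields $(1-o(1))\,k\log n$ tests. When $D=O(k)$, shuffled Split needs only $O(k)$ tests on the same vectors. The leading constant 1 is almost attained by scanning, as in classical group testing [12].

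**Proposition 2.** *A deterministic error-free strategy can screen with at most $\lceil n/s\rceil+K(\log n+3)/(1-\varepsilon/4)$ tests.*

*Proof.* Probe the first $s$ remaining samples, or all of them if fewer remain. After a No, discard them. After a Yes, use bisection to find a prefix that says Yes and that becomes empty or says No when its last sample is removed. Only this last sample can be positive. Probe it alone, report it after a Yes, and remove the whole prefix.

Each such round costs at most $\log n+3$ tests. The removed prefixes $S$ are disjoint and have $\tilde x(S)>1-\varepsilon/4$. □

Theorem 4 says nothing when $km$ exceeds $n$. We do not know whether the logarithm can be improved to $\log(n/m)$ in that range.

## 6 The Case With Errors

Lemma 3 relies on absolute certainty. If the seeker may occasionally fail, traces can be made to cancel, and only their squares matter.

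**Theorem 5.** *There is a randomized strategy that, on every vector, errs with probability at most $1/(10n)$ and makes $O((D+Q)\log^2n)$ expected tests.*

*Conversely, suppose that a strategy errs with probability at most $1/10$ on every vector and against every adversary. Then, for every $x$, it needs $\Omega(D+Q/\log n)$ expected tests in the worst case over the vectors $0\le y\le x$.*

*Proof.* The strategy adapts CountSketch [4]. Divide the samples into $\lceil n/s\rceil$ groups of size at most $s$, and treat each group $G$ separately. Let $Q_G$ be its contribution to $Q$. We measure loads with $t_{\max}$ equal to the smallest multiple of $\delta$ that is at least $s\theta$, which is at most $2sl$. A measurement takes $O(\log n)$ tests, and only a set containing a positive can overflow.

In a *round* with parameter $h$, each sample of $G$ independently chooses one of $h$ buckets and one of two sides of that bucket. We measure all $2h$ loads. A bucket is *suspicious* if one side overflows or the two measured values differ by more than $3\theta/4$.

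In the bucket of sample $i$, the true loads differ by $x_i+Z$, where $Z$ is symmetric about 0. The measurements change this difference by less than $2\delta\le\theta/4$. Hence a positive lies in a suspicious bucket with probability at least $1/2$, for every $h$.

If $x_i\le\theta/4$, the bucket can be suspicious only if it contains a positive, or if the other non-positive samples contribute more than $\theta/4$ to $Z$ in absolute value. By the union bound and Chebyshev's inequality, this has probability at most $16Q_G/h$. For $h\ge64Q_G$ this is at most $1/4$. The events used in both estimates depend only on the random choices, not on the adversary.

For $h=1,2,4,\dots$ run $r=\Theta(\log n)$ rounds, and keep the samples that lie in suspicious buckets at least $3r/8$ times. As soon as at most $h$ samples are kept, probe them individually and finish the group. This happens at the latest when $h\ge|G|$.

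By Hoeffding's inequality, for a suitable $r$ the following holds for all groups and all $h$, with probability at least $1-1/(10n)$. Every positive is kept, and for $h\ge64Q_G$ only samples above $\theta/4$ are kept. There are at most $16Q_G$ of the latter. In this event the output is correct, and $G$ costs $O((1+Q_G)\log^2n)$ tests. Otherwise the total cost is still $O(n\log^2n)$. The upper bound follows.

For the converse, let $T$ bound the expected number of tests on all vectors $0\le y\le x$. First run the strategy on the zero vector against the midpoint adversary. As long as sample $i$ is untouched, in the sense of Theorem 3, the same answers are allowed for $\theta\mathbf 1_{\{i\}}$. So each sample must be touched with probability at least $0.8$. This gives $T\ge0.8$ and $T\ge0.4\,ng/\theta$.

For the term $Q$ we use a relative entropy argument of a kind familiar from adaptive sensing [2]. Let $L=\sqrt{2\ln(40n)}$, and leave the samples with $x_i=0$ at zero. For the others put

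$$\sigma_i=\frac{\theta\tilde x_i}{4L},\qquad y_i=\frac{\theta\tilde x_i}{4}+\sigma_i\xi_i ,$$

with independent standard normal variables $\xi_i$. With probability at least $19/20$ we have $0\le y_i\le\theta\tilde x_i/2$ for all $i$. Then $y\le x$, and all samples are light. We apply the midpoint rule to all real vectors, extending the strategy arbitrarily where necessary.

Let $E$ be the event that the strategy stops within $10T$ tests and reports nothing. On $y$, Markov's inequality gives $\Pr(E)\ge1-\frac1{20}-\frac1{10}-\frac1{10}=\frac34$. On $y+\theta\mathbf 1_{\{i\}}$ we have $\Pr(E)\le\frac1{20}+\frac1{10}<\frac14$.

Reveal the exact concentrations of the first $\lfloor10T\rfloor$ pools. After Gram–Schmidt orthogonalization, the observations are inner products $\langle v_t,\xi\rangle$ with orthonormal vectors $v_t$. We put $v_t=0$ for redundant or missing tests. Each $v_t$ is determined by the earlier observations and the coins of the strategy.

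Given the past, each new observation is standard normal. Adding $\theta$ to sample $i$ shifts its mean by $\theta v_{t,i}/\sigma_i$. The chain rule for relative entropy and Pinsker's inequality, applied to $E$, give

$$\frac{\theta^2}{2\sigma_i^2}\;\mathbb E\sum_t v_{t,i}^2\;\ge\;\frac12 ,$$

where the expectation refers to the run on $y$. Summing over $i$ yields $10T\ge\sum_i\sigma_i^2/\theta^2=Q/(16L^2)$. □

The exact logarithmic factors in Theorem 5 remain open.

## 7 When No Carrier Is Supplied

Now let $M$ denote the largest concentration among the $n$ samples. A strategy may give up if $M<3u$, but any output of an error-free strategy must still be correct. Lemma 3 remains valid.

**Theorem 6.** *Let $x$ be any vector with $M\ge3u$.*

*(i) A carrier can be found deterministically by $O(1+nu/M)$ tests. Hence all our upper bounds hold with this additional term.*

*(ii) Every deterministic error-free strategy needs at least $nu/(40M)$ tests on some reordering of $x$.*

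*(iii) Every randomized error-free strategy needs at least $nu/(8M')$ expected tests on a random reordering, where $M'$ is the total load of the samples above $u/2$.*

*Proof.* (i) For $j=0,1,\dots$ divide the samples into at most $2^j$ blocks of size at most $\lceil n/2^j\rceil$. Test each block, using equal shares that sum to $1/3$. A Yes occurs at the latest when the blocks have size at most $M/(3u)$. The same mixture without solvent has concentration greater than $3l\ge2u$, and serves as a carrier.

For (ii) and (iii), the adversary says No whenever this is allowed. The strategy cannot produce an output after No answers only, since these are consistent with the zero vector, whereas $x$ has a positive.

(ii) Suppose that $T<nu/(40M)$ tests suffice for all reorderings. By Lemma 3, $\sum_i x_i\le MK\le3TM$. Consider the first $T$ pools that are tested if all answers are No, or all of them if there are fewer. We arrange the samples so that each of these pools has concentration below $u$, which is a contradiction.

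Samples of concentration at most $u/2$ contribute at most $u/2$ to a pool, wherever they are placed. There are at most $6TM/u<3n/20$ other samples. Let $n_j$ of them have concentration in $(M2^{-j-1},M2^{-j}]$. We place these classes one after another.

When class $j$ is placed, $n'\ge n/2$ positions are free. Give each free position the value $(n_j+T+1)/n'$, which is at most 1. Consider all vectors in $[0,1]^{n'}$ with the same sum and the same inner products with the pools. A vertex of this polytope has at most $T+1$ fractional entries, and hence at least $n_j$ entries equal to 1. Put the class on $n_j$ of these positions. It contributes at most $M2^{-j}\cdot2(n_j+T+1)/n$ to each pool.

All classes together contribute at most

$$\frac2n\Big(2\sum_i x_i+2M(T+1)\Big)\le\frac{20TM}{n}<\frac u2 .$$

(iii) Fix the coins, and consider the pools tested if all answers are No. By Markov's inequality, each of them reaches concentration $u$ with probability at most $2M'/(nu)$. With probability at least $1/2$, none of the first $\lfloor nu/(4M')\rfloor$ pools does, and a further test is needed. □

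Thus the term $nu/M$ is necessary for deterministic strategies on every vector with $M\ge3u$. It is also necessary for error-free randomized strategies if the strongest sample carries a constant fraction of $M'$. We have not determined the randomized cost of finding a carrier when there are many comparable strong samples.
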